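# The Depth Threshold of Randomly Wired Block Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The LODO optimizer of Liao et al. (2023) builds its preconditioner from trainable $2\times2$ blocks separated by fixed random permutations. Its expressiveness theorem involves an unevaluated entropy deficit, and its authors conjecture that $O(d\log k\log n)$ layers represent every sparse linear network of width $n$, depth $d$ and degree $k$. We prove that $O(d\log n)$ layers suffice, whatever the degree. We also find the sharp threshold in the basic case. With high probability $(2+o(1))\log_2 n$ random layers represent all $n!$ permutation matrices exactly, while $2\log_2 n-3$ layers are too few for any wiring and any real weights. For targets of degree $n^{o(1)}$ that leave a small fraction of the width unused, $(2+o(1))(d+2)\log_2 n$ layers suffice. The main tool is a signed measure on the reachable permutations whose small marginals are exactly uniform and whose larger marginals obey a cluster expansion.

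## 1 Introduction

A structured matrix with a fixed sparsity pattern is cheap to apply and easy to train, but it is only useful if it can represent the matrices one wants to learn. Liao et al. (2023) draw the pattern at random. Their Theorem 4.2 states that $N$ random layers of width $n$ represent a sparse linear network of depth $d$ and degree $k$ with probability at least
$$1-n!\,N\sqrt{\tfrac12\,\epsilon(Mn/2,n)},\qquad M=\frac{N}{2d(\lceil\log_2k\rceil+1)}.$$
Here $\epsilon(Mn/2,n)$ is the expected entropy deficit of the permutation obtained by fair swaps along $M$ random perfect matchings. They hypothesize that the deficit decays exponentially in $Mn$, and infer that depth $O(d\log k\log n)$ should suffice.

That hypothesis fails. With probability $(n-1)^{-M}$, elements $1$ and $2$ are paired in every matching, and then only $2(n-2)!$ permutations are possible. So for large $n$ the deficit is at least $n^{-M}$, and the displayed bound is negative whenever $M\le n$. We therefore take a different approach.

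**Claims and Evidence.** We prove that random wiring routes every permutation at depth $(2+o(1))\log_2n$, and that no wiring does asymptotically better. We deduce the conjectured expressiveness bound without its factor $\log k$, with explicit constants, and simultaneously for all targets.

Section 2 reviews earlier work, Section 3 describes the method, and Section 4 states the results. Sections 5 and 6 discuss them. The longer proofs are in the appendices.

## 2 Related Work

Designed wirings are well understood. When $n$ is a power of two, the network of Beneš (1965) routes all permutations in $2\log_2n-1$ layers. Dao et al. (2020) show that $O(\log n)$ butterfly layers represent any matrix with $n$ nonzero entries. Both results use a recursive structure that random wiring lacks. We follow Dao et al. and Liao et al. in simulating a sparse layer by copying, permuting and adding.

Work on random wiring has concentrated on mixing. Czumaj (2015) proves that $O(\log n)$ random matchings mix any fixed fraction, less than one, of the inputs. Mathur and Kerenidis (2026) route unlabelled sets through random matchings, using the contraction identity (2) below on two-row representations. For the fixed wiring of the Thorp shuffle, OpenAI (2026) proves mixing in $O(\log n)$ layers.

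The closest result is that of Mironov (2026), which sharpens work of Anari. He shows that $4n\log n+O(n)$ switches on independent random pairs give a pointwise nearly uniform law, and hence reach every permutation. His proof applies Cauchy–Schwarz to two pieces, each of which already mixes in $L^2$. In our model each such piece needs $(2-o(1))\log_2n$ layers by counting, so this route cannot go below $(4-o(1))\log_2n$. Our network has half that depth, and $(1+o(1))n\log_2n$ switches. We do use his identity between the expected squared $L^2$ norm and a return probability.

We borrow three other ideas. Products of differences are the building blocks of signed designs (Graver and Jurkat, 1973). Our cumulant estimate adapts the spanning tree bound of Féray, Méliot and Nikeghbali (2016). Our last step covers a group by random translates, as in Lautemann (1983).

## 3 How the Routing Works

Let $n$ be even. We study
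$$\tilde G(\theta)=\prod_{i=1}^N B(\theta^{(i)})P_i, \tag{1}$$
where the $P_i$ are independent uniform $n\times n$ permutation matrices and each $B(\theta^{(i)})$ is block diagonal with arbitrary real $2\times2$ blocks. Our $n$ is the hidden dimension $\tilde n$ of Liao et al. The network *represents* $F$ if $\tilde G(\theta)=F$ for some $\theta$.

We call the blocks *switches*. A permutation is *routable* if it is obtained by setting each switch to the identity or the swap. The network is *rearrangeable* if all permutations are routable. Its *fair law* is the distribution of the routed permutation when independent fair coins set the switches.

Following the wires through identity blocks gives an equivalent picture. There are $n$ fixed lines, and the layers act on independent uniform perfect matchings. The two pictures differ only by a relabelling of the outputs. We use lines for Fourier analysis and (1) for counting paths.

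Each half of the network has about $\log_2n$ layers, which is enough to route any bounded number of packets. We use this freedom to replace the fair law of each half by a signed measure that is exactly uniform on every $r$ packets. The correction involves only small clusters of packets, so its benefit extends to Fourier levels as high as $n/\sqrt{\log n}$.

After a few more layers, the low levels are uniformly small and the high levels are extremely small in $L^2$. This leaves a fraction $\exp(-\Omega(n\sqrt{\log n}))$ of the permutations unreached. A final $O(\sqrt{\log n})$ layers reach those.

## 4 Theoretical Properties of the Random Network

"With high probability" means with probability $1-o(1)$ over the wiring as $n\to\infty$. Logarithms without a base are natural.

### 4.1 Rearrangeability

**Theorem 4.1.** *Fix $\varepsilon>0$. If $N\ge(2+\varepsilon)\log_2n$, then the network (1) is rearrangeable with high probability.*

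The proof is in Appendices A–C. Counting settings shows that the constant $2$ is optimal for swaps. The following argument covers arbitrary real blocks.

**Proposition 4.2.** *If $N\le2\log_2n-3$, then for every choice of the $P_i$, some permutation matrix is not represented.*

*Proof.* Write $\tilde G=G_2G_1$, where each factor has at most $\log_2n-1$ layers. If $\tilde G$ is a permutation matrix $Q$, then every block is invertible and $G_1=G_2^{-1}Q$. The first rows of $G_1$ and $G_2^{-1}$ are supported on sets $I_1$ and $I_2$ that depend only on the wiring and have size at most $n/2$. Choose $Q$ so that right multiplication by $Q$ moves $I_2$ off $I_1$. The first row of $G_1$ must then vanish, which contradicts invertibility. ∎

### 4.2 Expressiveness

**Definition 4.3.** A *$(d,s,k)$-network* is a product $F_d\cdots F_1$ of $n\times n$ matrices, each with at most $s$ nonzero entries and at most $k$ in any row or column.

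After padding with zeros, the targets of Liao et al. are the $(d,n,k)$-networks.

**Theorem 4.4.** *Fix $\varepsilon\in(0,1)$. There is $c>0$ such that each statement below holds with high probability, uniformly in $d$ and $N$.*

1. *If $N\ge(2+\varepsilon)\log_2n$, then (1) represents every $(d,n,1)$-network.*
2. *If $N\ge(1+\varepsilon)(10d+2)\log_2n$, then (1) represents every $(d,n,k)$-network, for every $k$.*
3. *If $N\ge(2+\varepsilon)(d+2)\log_2n$, then (1) represents every $(d,(1-\varepsilon)n,n^c)$-network.*

Appendix D contains the proof. By Proposition 4.2, the constant in part 1 is sharp, and the order in part 2 is optimal for each fixed $d$.

## 5 Discussion

LODO's preconditioner is a scaled corner of $\tilde G^T\tilde G$. By Theorem 4.4, $O(dn\log n)$ parameters let it reproduce the same corner of $F^TF$ for every $(d,n,k)$-network $F$. The upper bounds also hold for any even block size dividing $n$, including the size $4$ used in LODO's experiments, because such blocks contain ours as a special case.

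We do not claim that the constants in parts 2 and 3 are optimal, or that the product $d\log n$ is necessary when $d$ grows. The routing proof shows that suitable weights exist. It does not give an efficient algorithm for finding them.

## 6 Conclusion

For routing permutations, random wiring is asymptotically as shallow as the best designed wiring. It also simulates every sparse linear network with a single logarithmic factor in depth, independent of the degree.

## References

- V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic.* Academic Press, 1965.
- A. Czumaj. Random permutations using switching networks. *STOC*, 2015.
- T. Dao, N. Sohoni, A. Gu, M. Eichhorn, A. Blonder, M. Leszczynski, A. Rudra, C. Ré. Kaleidoscope: an efficient, learnable representation for all structured linear maps. *ICLR*, 2020.
- V. Féray, P.-L. Méliot, A. Nikeghbali. *Mod-$\phi$ Convergence: Normality Zones and Precise Deviations.* Springer, 2016.
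- S. Fomin, N. Lulov. On the number of rim hook tableaux. *Zap. Nauchn. Sem. POMI* 223, 1995.
- J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. AMS* 195, 2008.
- J. Graver, W. Jurkat. The module structure of integral designs. *J. Combin. Theory A* 15, 1973.
- C. Lautemann. BPP and the polynomial hierarchy. *Inform. Process. Lett.* 17, 1983.
- I. Liao, R. Dangovski, J. Foerster, M. Soljačić. Learning to optimize quasi-Newton methods. *TMLR*, 2023. arXiv:2210.06171.
- N. Mathur, I. Kerenidis. Logarithmic-depth fermion sampling: anticoncentration and average-case hardness. arXiv:2609.40100, 2026.
- I. Mironov. Mixing time of the random-pair Monte shuffle. arXiv:2611.03959, 2026.
- OpenAI. Optimal-order mixing of the Thorp shuffle. Preprint, 2026.
- O. Penrose. Convergence of fugacity expansions for classical systems. In *Statistical Mechanics: Foundations and Applications*, 1967.
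- Y. Roichman. Upper bound on the characters of the symmetric groups. *Invent. Math.* 125, 1996.

## A Elaboration on Random Layers

Fix an integer $r\ge2$ and let $n$ be large. Implied constants may depend on $r$. The letter $K\ge1$ denotes a deterministic quantity of size $n^{o(1)}$ that depends only on $n$ and $r$. We enlarge it a bounded number of times. Put $J=\lfloor n/\sqrt{\log n}\rfloor$, and let $L$ be the least multiple of $4$ with $2^L\ge n\log^3n$.

### A.1 Fourier Estimates

For a signed measure $\nu$ on $S_n$, let $\hat\nu(\lambda)$ be its Fourier coefficient at the unitary irreducible representation $\lambda$, which has dimension $d_\lambda$ and character $\chi_\lambda$. Set
$$\|\nu\|^2=n!\sum_g\nu(g)^2=\sum_\lambda d_\lambda\|\hat\nu(\lambda)\|_F^2.$$
Write $\lambda=(n-\ell,\bar\lambda)$ and call $\ell$ its *level*. We have $d_\lambda\le\binom n\ell d_{\bar\lambda}$.

The coefficient of one fair layer is an orthogonal projection $\Pi$. By Schur's lemma, its average over the matching is a scalar $\alpha_\lambda I$. Hence for any fixed matrix $Y$,
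$$\mathbb E\|\Pi Y\|_F^2=\alpha_\lambda\|Y\|_F^2. \tag{2}$$

**Lemma A.1.** *There is an absolute constant $c_0>0$ with $\alpha_\lambda\le e^{-c_0\ell}$.*

*Proof.* If $\lambda$ has more than $n/2$ rows, Young's rule gives $\Pi=0$. Otherwise we use the theorem of Roichman (1996): for absolute constants $q<1$ and $b>0$,
$$|\chi_\lambda(g)|/d_\lambda\le\max(q,\lambda_1/n,\lambda_1'/n)^{b|\operatorname{supp}g|}.$$
The maximum is at most $1-c'\ell/n$ for an absolute $c'>0$. The number $\alpha_\lambda$ is the mean character ratio of a product of $\mathrm{Bin}(n/2,1/2)$ disjoint transpositions. So $\alpha_\lambda\le\big((1+e^{-2bc'\ell/n})/2\big)^{n/2}\le e^{-c_0\ell}$. ∎

**Lemma A.2.** *If $2\log_2n\le N\le3\log_2n$, the fair law $\mu_N$ of $N$ layers satisfies $\mathbb E\|\mu_N\|^2\le e^{O(n\log\log n)}$.*

*Proof.* By (2) and Fourier inversion,
$$\mathbb E\|\mu_N\|^2=\sum_\lambda d_\lambda^2\alpha_\lambda^N=n!\Pr(\sigma=\mathrm{id}),$$
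where $\sigma$ is the routed permutation and both the wiring and the coins are random.

Reveal each matching one pair at a time, tossing the coin and updating the permutation after each pair. Let $u=\lceil\log n\rceil$, and call a cycle *short* if its length is at most $u$. Call a revealed pair

- *close* if its elements lie in the same current cycle at cyclic distance at most $u$;
- *sensitive* if one of its elements lies in a short cycle.

Let $U$ count the close pairs, $V$ the sensitive pairs, and $V_1$ the sensitive pairs that are swapped.

Suppose $\sigma=\mathrm{id}$, and let $y$ be the least number of short cycles at the start of a layer. We have three inequalities.

- $V\ge Ny/2$, because in each layer the first pair to touch a given short cycle is sensitive.
- $U\ge n-n/u-y$. Indeed, $\sum_{\text{cycles}}(1-\text{length}/u)_+$ rises from at most $y$ to $n-n/u$. It increases only at close pairs, and then by at most one.
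- $V_1\le3U$. Indeed, the number of short cycles starts and ends at $n$. It increases only at close pairs, by at most two, and it decreases at every sensitive swap that is not close.

Put $z=n/\log^3n$ and $Y=z^U2^V(1-1/N)^{V-V_1}N^{-V_1}$. When $m$ elements remain unmatched, the next pair is close with probability at most $2u/(m-1)$. The coin factor of a sensitive pair has mean one. Therefore $\mathbb EY\le e^{O(zuN\log n)}=e^{O(n)}$.

On the event $\sigma=\mathrm{id}$, the three inequalities give
$$Y\ge e^{-O(n)}(z/N^3)^Un^y\ge e^{-O(n)}(z/N^3)^{n-n/u}=n^ne^{-O(n\log\log n)}.$$
Markov's inequality finishes the proof. ∎

### A.2 Path Estimates

A *point* is a pair $(i,a)\in[n]^2$, with *label* $i$ and *position* $a$. A permutation $\sigma$ *contains* it if $\sigma(i)=a$. A tuple $p=(p_1,\dots,p_j)$ of points is *proper* if its labels are distinct and its positions are distinct. Put $\rho_\nu(p)=\nu\{\sigma\supset p\}$ for proper $p$, and $\rho_\nu(p)=0$ otherwise.

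**Lemma A.3.** *With high probability, a network of $L$ layers and its fair law $\mu$ have the following properties.*

1. *At most $K$ paths join any input to any output.*
2. *$\rho_\mu(p)\le(K/n)^j$ for every tuple of length $j\le2J$.*
3. *$\rho_\mu(p)\ge(Kn)^{-j}$ for every proper tuple of length $j\le2r$.*

*Proof.* **First part.** Explore the forward cone of one wire through $L/4$ layers. This exposes $O(n^{1/3})$ wires, and each enters a previously entered switch with conditional probability $O(n^{-2/3})$. Four such coincidences have probability $O(n^{-4/3})$. So with high probability at most $8$ paths join any two wires across each quarter of the network.

Now concatenate two segments. The number of wires between them that are reachable from a given input and lead to a given output is conditionally hypergeometric, with mean $O(\log^3n)$. It exceeds $\log^4n$ with probability $n^{-\omega(1)}$. Apply this to pairs of quarters and then to the two halves.

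**Second part.** A system of $j$ paths is specified by $j$ inputs and $jL$ choices of output port. Fix these and expose the paths, stopping if two use the same wire. Each step enters a switch of another path with probability at most $2j/n$.

Let $s=\lceil L/\sqrt{\log\log n}\rceil$. The probability that the paths are wire-disjoint and share at least $sj$ switches is at most
$$\binom{jL}{sj}(2j/n)^{sj}\le(\log n)^{-sj/3}=n^{-\omega(1)j}.$$
A union bound over the $(n2^L)^j$ specifications and over $j\le2J$ excludes all such systems. Every remaining wire-disjoint system is followed with $\mu$-probability at most $2^{-jL+sj}$. Since $2^s=n^{o(1)}$, property 1 gives property 2.

**Third part.** It suffices to find wire-disjoint paths for $p$, since they are followed with probability at least $2^{-jL}$.

Grow disjoint sets of wires from the $j$ inputs through $L/2$ layers. At a switch entered by one held wire, its holder takes both outputs. At a switch entered by two held wires, each takes one output; call this a collision. When $m$ wires are held, the number of collisions in the next layer is dominated by $\mathrm{Bin}(m,2m/n)$.

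In the first $\lfloor\frac14\log_2n\rfloor$ layers there are at most $6r$ collisions, except with probability $O(n^{-3r})$. The sets never shrink, so each then has size $\Omega(n^{1/4})$. Each later layer has at most $\log^4n$ collisions, except with probability $n^{-\omega(1)}$, and so multiplies each size by at least $2-n^{-1/5}$. The final sizes are $\Omega(2^{L/2})$.

Do the same backward from the $j$ outputs, where the first step may cost one more factor of two. The middle permutation is independent of both explorations. It fails to join a given forward set to the corresponding backward set with probability $e^{-\Omega(\log^3n)}$. A union bound over the $O(n^{2r})$ tuples on each side, and over the $O(n^{4r})$ pairs of tuples in the middle, completes the proof. ∎

## B Construction of the Signed Measure

**Proposition B.1.** *There is a constant $D=D(r)$ with the following property. With high probability, for a network of $L+D$ layers with fair law $\mu'$, there is a signed measure $\nu$ of total mass one such that $|\nu|\le K^J\mu'$ pointwise and*
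$$w_\ell:=\frac1{\ell!}\sum_{\lambda\text{ of level }\ell}d_{\bar\lambda}\|\hat\nu(\lambda)\|_F^2\le\big(Kn^{-1+1/r}\big)^\ell\qquad(1\le\ell\le J). \tag{3}$$

*Proof.* The argument has six parts.

1. We define local functions and bound their cumulants.
2. We build a signed measure from a local weight.
3. We show that the marginals of this measure are local.
4. We decompose the first nonuniform marginal into products of differences.
5. We cancel it while keeping the weight local.
6. We deduce (3) once $r$ marginals are uniform.

Assume that the first $L$ layers satisfy Lemma A.3. Let the *footprint* of a point $(i,a)$ consist of its label, its position, and all switches on paths from $i$ to $a$ in those layers. Labels, positions and switches count as different kinds of element. A footprint has size at most $K$. Each element lies in at most $Kn$ footprints, since only $O(2^L)$ paths pass through a switch. Under $\mu$, the event $\sigma(i)=a$ depends only on the switches in the footprint.

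**First part.** A *scheme* assigns to each point a random *decoration* $x$, which carries a set $\Phi(x)$. We require that $|\Phi(x)|\le K$. We also require that $\Pr(\omega\in\Phi(x))\le K/n$ for every element $\omega$ when the point is uniform in $[n]^2$.

Decorate the entries of a tuple $p$ independently. Let $\Gamma$ be the graph on its indices that joins $s$ and $t$ when $\Phi(x_s)$ meets $\Phi(x_t)$. Put $\Lambda(p)=\Pr(\Gamma\text{ is connected})$.

A function $b$ on tuples of length $j\le J$ is *local* if $b(p)=\mathbb E\,\beta(p,x)$ for some scheme and some symmetric $\beta$ such that

- $|\beta|\le K^j$, and $\beta=1$ on the empty tuple;
- $\beta$ is the product of its values on the components of $\Gamma$.

The square of a local function is local: use two independent decorations and the union of their sets.

Define the cumulants $\kappa$ of $b$ by $b(p)=\sum_\pi\prod_{I\in\pi}\kappa(p_I)$, where $\pi$ runs over the set partitions of the indices. We claim that
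$$|\kappa(p)|\le K\Lambda(p)\quad(j\le r),\qquad \mathbb E_p|\kappa(p)|\le j!\,n(K/n)^j\quad(j\le J), \tag{4}$$
where $\mathbb E_p$ averages over independent uniform points.

By independence of the decorations, $\kappa$ is the expectation of the cumulant of $\beta$. Write $\beta$ as the sum, over partitions $\pi$ into $\Gamma$-connected blocks, of
$$\prod_{I\in\pi}\beta(I)\prod_{\{I,I'\}\subset\pi}\big(1-\mathbf 1[I\text{ is adjacent to }I']\big).$$
Expand the second product and group the blocks into connected components. This shows that the cumulant of $\beta$ is
$$\sum_\pi\prod_{I\in\pi}\beta(I)\sum_{\Gamma'}(-1)^{|E(\Gamma')|},$$
where $\Gamma'$ runs over the connected spanning subgraphs of the simple quotient graph $\Gamma/\pi$.

By the tree-graph inequality of Penrose (1967), the inner sum is at most the number of spanning trees of $\Gamma/\pi$ in absolute value. A partition together with such a tree lifts injectively to a spanning tree of $\Gamma$ with a distinguished subset of edges. Hence $|\kappa(p)|$ is at most $(2K)^j$ times the expected number of spanning trees of $\Gamma$.

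This gives the first bound in (4). For uniform points, removing leaves one at a time shows that each of the $j^{j-2}$ possible trees is present with probability at most $(K^2/n)^{j-1}$. This gives the second bound.

**Second part.** Let $X$ be the graph formed by the last $D$ matchings. A *mark* is an ordered pair of points $((i,u),(i',v))$, where $uv$ is an edge of $X$. Its first point is its *base*. A tuple of $s$ marks is proper if its $2s$ points form a proper tuple.

Locality for functions of marks is defined as above. Each mark is decorated according to its base, while $\beta$ may depend on the whole marks.

For a proper set $M$ of marks and $M'\subset M$, let $\tau_{M'}$ be the product of the transpositions along the edges of $M'$. It acts on positions. Given a local function $W$ of marks, define
$$\mu_M=\sum_{M'\subset M}(-1)^{|M'|}\,\tau_{M'}\big(\mathbf 1[\sigma\supset M]\,\mu\big),\qquad \nu=\sum_{M\text{ proper},\ |M|\le J}W(M)\,\mu_M. \tag{5}$$

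The measure $\nu$ has mass one, because $\mu_M$ has mass zero unless $M$ is empty. The last $D$ layers perform any given $\tau_{M'}$ with fair probability at least $2^{-Dn/2}$. Each $\sigma$ contains only $e^{O(n)}$ sets of marks, and $|W|\le K^J$. Thus $|\nu|\le e^{O(n)}K^J\mu'$, and the factor $e^{O(n)}$ can be absorbed into $K^J$.

If an edge of $M$ contains no position of $p$, then the terms of $\mu_M\{\sigma\supset p\}$ cancel in pairs. So for proper $p$ of length $j\le J$,
$$\rho_\nu(p)=\sum_{M'\subset M}(-1)^{|M'|}\,W(M)\,\mu\{\sigma\supset M\cup\tau_{M'}p\}, \tag{6}$$
where $M$ runs over the proper sets in which every edge contains a position of $p$. In particular, $|M|\le j$.

**Third part.** We show that $b_\nu(p):=n^j\rho_\nu(p)$ is local.

In a nonzero term of (6), give each mark an *owner* in $p$. If one point of $p$ lies on its edge, that point is the owner. If two do, they carry the two labels of the mark, and the owner is the one with the base label.

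Decorate a point $(i,a)$ with the following independent uniform choices:

- a bit saying whether the point is active;
- a neighbor $a'$ of $a$ in $X$;
- a label $i'\in[n]$;
- two bits selecting a base label from $i,i'$ and a base position from $a,a'$.

Add a decoration of the selected base, drawn from the scheme of $W$. Let $\Phi$ be the union of that decoration's set with the footprints of all points whose label is $i$ or $i'$ and whose position is $a$ or a neighbor of $a$. When $(i,a)$ is uniform, any given point occurs among these, or as the base, with probability $O(n^{-2})$. So this is a scheme.

An active point proposes the mark with the selected base, taking the remaining label and position as its second point. There is one exception. If $a'$ is the position of another point of $p$, we require the bit to select $i$ as the base label, and we replace $i'$ by that other point's label. The proposed mark goes into $M'$ if it places $i$ at $a'$.

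Set $\beta=0$ if $p$ is improper, if the requirement fails, or if the proposed marks are improper. Otherwise let $M$ be the set of proposals, and let $s$ count the active points whose $i'$ was not replaced. Set
$$\beta=C(x)\,(-1)^{|M'|}\,\beta_W(M)\,n^{j+s}\,\mu\{\sigma\supset M\cup\tau_{M'}p\}.$$
Here $\beta_W$ is the function in the local representation of $W$. The number $C(x)$ has a factor $2$ for each inactive point and a factor $8\deg(a)$ for each active point.

Each nonzero term of (6) arises in exactly one way, with the owners as the active points. The factor $C(x)n^s$ is the reciprocal of the probability of the required choices. Hence $\mathbb E\beta=b_\nu(p)$.

The set $M\cup\tau_{M'}p$ occupies $j+s\le2J$ positions, so Lemma A.3 gives $|\beta|\le K^j$. Finally, violations of properness and replacements of labels occur only within a component of $\Gamma$. The function $\beta_W$ factorizes over components. So does the $\mu$-probability, because different components involve disjoint sets of switches. Thus $b_\nu$ is local.

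**Fourth part.** Let $\mathcal U$ be the uniform law on $S_n$. Suppose that $b_\nu=b_{\mathcal U}$ on all tuples shorter than $\ell$, where $1\le\ell\le r$. On tuples of length $\ell$, put
$$E=b_\nu-b_{\mathcal U}=\kappa_\nu-\kappa_{\mathcal U}.$$
Let $\mathcal H$ be the space of functions on $[n]^\ell$ that vanish on tuples with repeated entries and sum to zero in each coordinate. Since the lower marginals agree, $E\in\mathcal H\otimes\mathcal H$. The two factors correspond to labels and positions.

For $a\in[n]^\ell$ with distinct entries, define
$$H\delta_a=n^{-\ell}\sum_{a'}\bigotimes_{t=1}^\ell(\delta_{a_t}-\delta_{a'_t}),$$
summing over those $a'$ for which all $2\ell$ entries of $a,a'$ are distinct. Define $H'\delta_a$ by the same sum over all other $a'$. Both operators kill $\delta_a$ when $a$ has a repeated entry. The range of $H$ lies in $\mathcal H$, and $H+H'=I$ on $\mathcal H$.

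Let $R=(I+\mathbf 1\mathbf 1^T/n)^{\otimes\ell}$. Entrywise, we have $|H|,|H'|\le R$, $R^2\le3^\ell R$ and $R\ge n^{-\ell}$. Also $\|H'\|_{1\to1}=O(1/n)$. It follows that $Z=\sum_{s\ge0}(H')^s$ inverts $H$ on $\mathcal H$. Moreover $|Z|\le O(1)R$: use the entrywise bounds for $s\le\ell$ and the norm bound for $s>\ell$.

The operator $H$ commutes with relabellings of $[n]$, and $\mathcal H$ contains no nonzero function invariant under them. So $H$, acting on positions, kills $\kappa_{\mathcal U}$. Therefore
$$E=(H\otimes H)\tilde E,\qquad \tilde E=(Z^2H\otimes Z^2H)\kappa_\nu,\qquad|\tilde E|\le K(R\otimes R)\Lambda, \tag{7}$$
where $\Lambda$ belongs to the scheme of $b_\nu$ and we used (4).

Next we replace differences of arbitrary positions by differences along edges of $X$. Let $A$ be the average of the $D$ matching matrices. Friedman (2008) proves that the union of $D\ge3$ independent uniform perfect matchings has, with high probability, all nontrivial adjacency eigenvalues at most $2\sqrt{D-1}+o(1)$ in absolute value. We may therefore assume that
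$$|A^s(u,v)-1/n|\le\zeta^s,\qquad \zeta=3/\sqrt D\le1/2.$$

Let $T=\lceil2\log_2n\rceil$. A *bridge* is a $2T$-step $A$-walk conditioned on its endpoints. At $s\le T$ steps from an endpoint $e$, its law is at most $2A^s(e,\cdot)$. Two independent bridges with four distinct endpoints therefore share a vertex with probability at most
$$16\sum_{\substack{0\le s,s'\le T\\ s+s'\ge1}}\big(\zeta^{s+s'}+1/n\big)=O(\zeta+T^2/n).$$
Choose $D$ so large that any $r$ or fewer independent bridges with distinct endpoints are pairwise vertex-disjoint with probability at least $1/2$.

In (7), join each $a_t$ to $a'_t$ by a bridge, and condition the bridges to be pairwise disjoint. Telescope $\delta_{a_t}-\delta_{a'_t}$ along each bridge and take expectations. This gives
$$E=n^{-\ell}\sum_m c(m)\Delta_m,\qquad \Delta_m=\bigotimes_{t=1}^\ell\big((\delta_{i_t}-\delta_{i'_t})\otimes(\delta_{u_t}-\delta_{v_t})\big), \tag{8}$$
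where $m$ runs over the proper $\ell$-tuples of marks $m_t=((i_t,u_t),(i'_t,v_t))$.

The conditioning costs a factor of at most two. A bridge with a uniform final endpoint has law at most twice that of the free walk. Hence
$$|c(m)|\le2^{\ell+1}\sum_a|\tilde E(i,a)|\prod_{t=1}^\ell\sum_{s<2T}A^s(a_t,u_t).$$
By (7), this is at most $K\,\Theta^{\otimes\ell}\Lambda$ evaluated at the bases of $m$, for a doubly stochastic kernel $\Theta$ on points.

Moving a point by $\Theta$ and then decorating it as before defines a new scheme. Its connection probability is $\Lambda'=\Theta^{\otimes\ell}\Lambda$. Thus $|c(m)|\le K\Lambda'(m)$. Since $E$ and $\Lambda'$ are symmetric, we may symmetrize $c$.

**Fifth part.** For proper $m$ of length $\ell$, put
$$h(m)=-\frac{c(m)}{n^{2\ell}\rho_\mu(m)},$$
and put $h(m)=0$ otherwise. The lower bound in Lemma A.3 gives $|h|\le K\Lambda'$.

Using the new scheme, let $\beta_V$ be the product over the components of $\Gamma$ of the following values. A component of size $\ell$ has value $h/\Lambda'$, with $0/0=0$. Any other component has value zero. The function $V=\mathbb E\beta_V$ is local. It vanishes on lengths $1,\dots,\ell-1$ and equals $h$ on length $\ell$.

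Replace $W$ by
$$W'(m)=\sum_I W(m_I)\,V(m_{I^c}),$$
where $I$ runs over the subsets of the indices. This function is local: use independent decorations for $W$ and $V$ and the union of their sets. It agrees with $W$ below length $\ell$ and equals $W+h$ at length $\ell$. By (6), the marginals of length less than $\ell$ are unchanged.

If $m$ is proper and both $m$ and $p$ have length $\ell$, a contribution to (6) needs exactly one point of $p$ on each edge. Reading off the signs gives
$$\rho_{\mu_m}(p)=\rho_\mu(m)\sum_{\pi\in S_\ell}\Delta_m(p_{\pi(1)},\dots,p_{\pi(\ell)}).$$
So at length $\ell$, the function $b_\nu$ changes by $n^\ell\sum_mh(m)\rho_\mu(m)\Delta_m$, summed over ordered tuples $m$. This equals $-E$ by (8).

Start with the weight that vanishes on all nonempty tuples, and apply this step for $\ell=1,\dots,r$. We obtain a measure of the form (5) for which $b_\nu$ is local and agrees with $b_{\mathcal U}$ up to length $r$.

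**Sixth part.** Let $q_j=\sum_p\rho_\nu(p)^2=\mathbb E_p\,b_\nu(p)^2$, over tuples of length $j$. This is the squared Frobenius norm of $\nu$ in the permutation representation on $j$-tuples of distinct elements. For $j\le n/2$, the branching rule shows that $\lambda$ of level $\ell$ has multiplicity $\binom j\ell d_{\bar\lambda}$ in that representation. Thus, as power series modulo $y^{J+1}$,
$$Q(y):=\sum_j\frac{q_j}{j!}y^j=e^y\sum_\ell w_\ell y^\ell.$$

Since $q_j=1$ for $j\le r$, the series $\log Q(y)-y$ has no terms of degree at most $r$. By the moment–cumulant formula and (4), applied to the local function $b_\nu^2$, its coefficient of $y^j$ for $r<j\le J$ is at most $n(K/n)^j$ in absolute value. Hence $w_\ell$ is at most the coefficient of $y^\ell$ in
$$\exp\Big(n\sum_{j>r}(Ky/n)^j\Big).$$
At $y_0=n^{1-1/r}/(2K)$, this function is at most $e$. So $w_\ell\le e\,y_0^{-\ell}$, which proves (3). ∎

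## C Proof of the Rearrangeability Theorem

**First part.** We first reach all but a very small fraction of the permutations.

Take two consecutive networks of $L+D$ layers, with measures $\nu_1,\nu_2$ from Proposition B.1. By their pointwise bounds, Lemma A.2 and Markov's inequality, with high probability
$$\|\nu_2*\nu_1\|^2\le K^{4J}e^{O(n\log\log n)}=n^{o(J)}.$$
Fix these two networks. Append $t=\lceil4\log n/(c_0r)\rceil$ random layers, with fair law $\mu_t$. The function
$$f(g)=n!\,(\mu_t*\nu_2*\nu_1)(g)=\sum_\lambda d_\lambda\operatorname{tr}\big(\lambda(g^{-1})\,\hat\mu_t(\lambda)\hat\nu_2(\lambda)\hat\nu_1(\lambda)\big)$$
vanishes on every permutation that the combined network cannot route. Write $f=1+f_{\rm low}+f_{\rm high}$, where the three terms collect level $0$, levels $1$ to $J$, and levels above $J$.

For every $g$, the term of $\lambda$ is at most $d_\lambda\|\hat\mu_t\hat\nu_2\|_F\|\hat\nu_1\|_F$ in absolute value. Apply (2), Lemma A.1 and $d_\lambda\le n^\ell d_{\bar\lambda}/\ell!$, and then Cauchy–Schwarz within each level. This gives
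$$\mathbb E\max_g|f_{\rm low}(g)|\le\sum_{\ell=1}^Je^{-c_0\ell t/2}\,n^\ell\sqrt{w_\ell(\nu_1)w_\ell(\nu_2)}\le\sum_{\ell\ge1}(Kn^{-1/r})^\ell=o(1).$$
By Plancherel's formula, (2) and Lemma A.1,
$$\mathbb E\,\frac1{n!}\sum_gf_{\rm high}(g)^2\le e^{-c_0Jt}\|\nu_2*\nu_1\|^2\le n^{-4J/r+o(J)}.$$
With high probability $|f_{\rm low}|\le1/2$ everywhere, so every unroutable $g$ has $|f_{\rm high}(g)|\ge1/2$. By Markov's inequality, with high probability the set $S$ of unroutable permutations satisfies $|S|/n!\le n^{-3J/r}$.

**Second part.** We now reach the rest.

Fix the network built so far, and append $q=\lceil2rn/J\rceil$ pairs of layers. Swapping every switch in the $s$th pair, and no other new switch, performs a permutation $h_s$. The $h_s$ are independent. Each is a product of two independent uniform involutions without fixed points.

Fomin and Lulov (1995) prove that such an involution $\iota$ satisfies
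$$|\chi_\lambda(\iota)|\le\frac{(n/2)!\,2^{n/2}}{\sqrt{n!}}\sqrt{d_\lambda}=O(n^{1/4})\sqrt{d_\lambda}.$$
There are $e^{O(\sqrt n)}$ partitions of $n$, so the law of $h_s$ has squared norm $\sum_\lambda\chi_\lambda(\iota)^4/d_\lambda^2\le e^{O(\sqrt n)}$. For any fixed $g$, Cauchy–Schwarz gives
$$\Pr(h_s^{-1}g\in S)\le e^{O(\sqrt n)}\sqrt{|S|/n!}\le n^{-J/r}.$$

The extended network routes $g$ unless this event occurs for every $s$, which has probability at most $n^{-2n}$. A union bound over the $n!$ choices of $g$ proves rearrangeability.

The total depth is
$$2(L+D)+t+2q=2\log_2n+\frac{4\log n}{c_0r}+O(\sqrt{\log n}).$$
Since $c_0$ is absolute, this is below $(2+\varepsilon)\log_2n$ for a large fixed $r$. Further layers preserve rearrangeability. This proves Theorem 4.1. ∎

## D Proof of the Representability Theorem

Call a rearrangeable segment a *router*. By scaling its last blocks, a router represents every matrix with at most one nonzero entry in each row and column. This proves part 1 of Theorem 4.4. The other parts need two lemmas.

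**Lemma D.1.** *Suppose that some input of a segment has a path to every output. Let $k_v$ be positive integers with $\sum_vk_v\le n$. Then the blocks can be chosen so that suitable distinct inputs $x_v$ are copied to disjoint sets of at least $\lceil k_v/2\rceil$ outputs.*

*Proof.* Choose a tree of wires from the given input to all $n$ outputs that enters each switch at most once. Process the $v$ in turn, with $s=\lceil k_v/2\rceil$. Take a lowest tree wire that has at least $s$ unassigned outputs below it, and assign all of them to $v$. There are at most $\max(1,2s-2)\le k_v$ of them, so enough outputs always remain.

Let $T_v$ be the union of the paths from that wire to those outputs. The trees $T_v$ are wire-disjoint. We extend their top wires backward to the inputs, one layer at a time. At any switch, at most one input belongs to some $T_v$, and that input supplies at least one output. The other used outputs can therefore be fed from distinct unused inputs. Copy each value along its extended tree. ∎

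**Lemma D.2.** *Fix $\eta\in(0,1/10]$, and put $t=\lceil\eta\log_2n\rceil$, $\gamma=\eta^2/4$ and $k=\lfloor n^{\gamma/8}\rfloor$. With high probability, a segment of $2t$ layers has the following property. For every list of pairs $(a_v,b_v)\in[k]^2$ with $\sum a_v,\sum b_v\le(1-\eta)n$, the blocks can be chosen so that, for each $v$, the sum of some $a_v$ inputs appears at some $b_v$ outputs. The input sets are disjoint, and so are the output sets.*

*Proof.* Fix a list, and add $s=\lceil n^{1-\gamma/2}\rceil$ spare pairs of each of the $k^2$ types. Since $k^3s=o(n)$, both sums remain below $(1-\eta/2)n$. Give each pair its own wire in the middle of the segment.

Going forward, start the wire of $v$ with quota $b_v$. When a quota of at least two meets an empty wire at a switch, split it as evenly as possible between the two outputs. Otherwise go straight. Do the same backward with quota $a_v$. A pair *succeeds* if all its final quotas equal one. Its two trees then perform the required addition and copying.

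Follow one unit of quota. In each step, except possibly the first, its wire meets an empty wire with conditional probability at least $\eta/2$. It needs at most $\lceil\log_2k\rceil$ such meetings. So it fails to become isolated with probability at most $2k(1-\eta/4)^{t-1}=O(kn^{-\gamma})$. The number $Y$ of final wires with quota at least two therefore has mean $O(kn^{1-\gamma})=o(s)$.

Changing one $P_i$ by a transposition changes $Y$ by at most $2^{t+1}$. Azuma's inequality, applied while exposing the permutations, gives
$$\Pr(Y>s)\le\exp\big(-\Omega(s^2/(nt4^t))\big)\le e^{-\sqrt n}.$$
If $Y\le s$, enough pairs of every type succeed. Up to order there are at most $(n+1)^{k^2}=e^{o(\sqrt n)}$ lists, so a union bound completes the proof. ∎

*Proof of Theorem 4.4, parts 2 and 3.* Fix $\eta>0$, small in terms of $\varepsilon$, and use routers of depth $\lceil(2+\eta)\log_2n\rceil$.

**First part.** For part 2, we simulate one factor $F_i$ by a *stage* of the form

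> router, $L$ layers, router, one layer, router, one layer, router, $L$ layers.

By Theorem 4.1 and Lemma A.3, with high probability all four routers work and both $L$-layer segments join every input to every output. Let $k_v$ be the numbers of nonzero entries in the nonzero columns of $F_i$.

1. The first router moves the input values to the wires $x_v$ of Lemma D.1.
2. The next segment makes $\lceil k_v/2\rceil$ copies of each value. Surplus copies are set to zero.
3. The second router places $\lfloor k_v/2\rfloor$ of these copies alone in switches of the next layer, which duplicates them. There is room because $\sum k_v\le n$. We now have one wire for each nonzero entry of $F_i$.
4. The third router multiplies each wire by its entry and reorders the wires.
5. The rest of the stage is the transpose of steps 2 and 3, applied to the rows of $F_i$. It forms the row sums.

The results appear on known wires, and the next router moves them as required. One final router orders the outputs. A stage has depth $(10+O(\eta))\log_2n$.

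**Second part.** For part 3, delete every neuron that lies on no path from an input to an output. Assign each remaining neuron the pair (indegree, outdegree), counting the indegree of an input and the outdegree of an output as one.

Simulate each of the $d+1$ layers of neurons by a stage consisting of a router followed by the segment of Lemma D.2. The router applies the connection weights and delivers each connection to its neuron. Again one final router orders the outputs. A stage has depth $(2+O(\eta))\log_2n$, and we may take $c=\eta^2/32$.

**Third part.** It remains to make the probability uniform in $d$. In both constructions, a stage works for all targets simultaneously with probability $1-o(1)$. If $d'$ stages are needed, provide $d'+\lfloor\eta d'\rfloor$. By Markov's inequality, the probability that more than $\eta d'$ fail is $o(1)$, uniformly in $d'$.

Put any excess layers at the input end. Use identity blocks in them and in all unused stages. These blocks contribute known permutations, which the next working router undoes. The final router also works with high probability. Taking $\eta$ small enough gives the stated depths. ∎
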